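# How Many Sparse Supervised Principal Components Are There?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse supervised principal components are sparse linear combinations of the predictors that have unit variance and are mutually uncorrelated. We ask how many such combinations exist. With $s$ nonzero weights per component, the answer is exactly $2s-1$ for almost every large, well-conditioned covariance matrix, while sequential extraction generically stops at $s$. The attainable sparsity profiles are characterized by Landau's inequalities for tournaments. Under the constraint $\|w\|_q\le t$ with $0<q\le1$, a high dimensional Gaussian sample of size $n$ admits order $(t\sqrt n)^q$ components. Over covariance matrices that are bandable with exponent $\alpha$, the worst-case number is of order $\min\{p,(tp^{\alpha+1})^q\}$ whenever $q\ne1/(\alpha+1)$. We also show that banding the sample covariance at width $b$ multiplies the count $2s-1$ asymptotically by $p/b$.

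## 1 Introduction

Zhang, Sun and Kong (2021) relate a functional response to $p$ predictors through a few supervised principal components. They define these components by a sequence of generalized Rayleigh quotient problems, in which each direction obeys an $\ell_q$ constraint and is uncorrelated with its predecessors. They then estimate a convex surrogate, using a banded estimate of the predictor covariance.

The definition presupposes that the components exist. Without sparsity there are $p$ of them. With sparsity, $K$ components must satisfy order $K^2$ equations on a budget that is linear in $K$, so the constraints may have no solution. This paper determines when they do.

The tension between sparsity and uncorrelatedness is familiar in principal component analysis. Jolliffe, Trendafilov and Uddin (2003) constrain the loadings to be orthogonal, and Lu and Zhang (2012) allow a tolerance on the correlations. Cory-Wright and Pauphilet (2026) offer orthogonality and uncorrelatedness as alternative constraints.

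Two earlier results are closest to ours. Merola (2015) observed that, in sequential extraction, the $k$th uncorrelated component needs at least $k$ nonzero weights. When $K=p$, our problem is a sparse factorization of the precision matrix. Améndola et al. (2020) showed that such factorizations have the expected dimension for structural equation models on simple, possibly cyclic, graphs, and our Proposition 1 is a quantitative form of that local statement. We know of no earlier determination of the largest number of components, for any $q$.

We make three contributions. First, we solve the problem exactly under a cardinality constraint, and find that joint construction nearly doubles what sequential extraction can deliver. Second, we obtain the order of the count under an $\ell_q$ constraint, with no logarithmic loss. For $q=1$, whitening a set of variables gives order $t^2$ components and the rank permits at most $n$. The truth is the geometric mean, $t\sqrt n$. Third, we quantify the effect of bandability, and locate a phase transition at $q=1/(\alpha+1)$.

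Section 2 formulates the question and gives the constructions. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the supplementary materials below.

For a matrix $A$, we write $\|A\|_2$, $\|A\|_{\rm F}$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms, and $\|A\|_1$ for the largest absolute column sum. For a vector, $\|w\|_0^0$ is the number of nonzero entries. Constants $c,C>0$ may change between lines. They, and the constants implicit in $\asymp$, depend only on $q$ and the parameters of the covariance class.

## 2 Motivation and Methodology

### 2.1 The number of sparse components

Consider the centered model $Y(u)=X^\top\beta(u)+\epsilon(u)$. Put
$$\Sigma_x=E(XX^\top),\qquad \Sigma_{xy}=\int E\{XY(u)\}E\{XY(u)\}^\top du .$$
The $k$th sparse supervised direction of Zhang, Sun and Kong (2021) solves
$$\max_w\ w^\top\Sigma_{xy}w\quad\text{subject to}\quad w^\top\Sigma_xw=1,\quad w^\top\Sigma_xw_j=0\ (j<k),\quad \|w\|_q^q\le R. \tag{1}$$
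Here $R=t^q$ if $q>0$, and $R=s$ is an integer if $q=0$.

**Definition 1.** For a symmetric $p\times p$ matrix $\Sigma$, let $N_q(\Sigma,R)$ be the largest $K$ for which some $W=(w_1,\dots,w_K)$ satisfies $W^\top\Sigma W=I_K$ and $\max_k\|w_k\|_q^q\le R$.

This number limits (1), and any simultaneous version of (1), whatever the response. It also has a predictive meaning. Such a $W$, for $\Sigma=\Sigma_x$, reduces the expected integrated residual sum of squares by $\operatorname{tr}(W^\top\Sigma_{xy}W)$. If $\int\beta\beta^\top=\Sigma_x^{-1}$, then $\Sigma_{xy}=\Sigma_x$, and $N_q(\Sigma_x,R)$ is exactly the largest attainable reduction.

### 2.2 Construction under a cardinality constraint

One weight can cancel one correlation. We therefore assign each pair $\{j,k\}$ to one of its two members, which amounts to choosing a tournament. Let $\Pi$ keep entry $(j,k)$ of a matrix if $j\neq k$ and $\{j,k\}$ is assigned to $k$, and set all other entries to zero.

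**Proposition 1.** *Let $A=I+E$ be a $K\times K$ correlation matrix with $\|E\|_{\rm F}\le1/10$. Starting from zero, the iteration*
$$Z\leftarrow-\Pi\big(E+Z^\top Z+Z^\top E+EZ+Z^\top EZ\big) \tag{2}$$
*converges geometrically. At the limit, $(I+Z)^\top A(I+Z)$ is diagonal and positive definite. If $d_k$ pairs are assigned to $k$, then column $k$ of $I+Z$ has at most $d_k+1$ nonzero entries.*

Gram–Schmidt corresponds to the transitive tournament, with $d_k=k-1$. When $K=2s-1$, a regular tournament has $d_k=s-1$ for every $k$.

### 2.3 Construction under an $\ell_q$ constraint

For $q>0$, small correlations are cheap to cancel. We select weakly correlated predictors, whiten them with a symmetric inverse square root, and keep the half of the resulting directions with the smallest $\ell_q$ norm. The selection is uniform in general, and stratified along the ordering in the bandable case.

## 3 Theoretical Properties

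Fix $0<\epsilon_0<1$, and let $\mathcal E$ be the class of $p\times p$ covariance matrices with eigenvalues in $[\epsilon_0,1/\epsilon_0]$. For $\alpha,C_0>0$, the bandable class of Bickel and Levina (2008) is
$$\mathcal U=\Big\{\Sigma\in\mathcal E:\ \max_j\sum_{i:|i-j|>b}|\sigma_{ij}|\le C_0b^{-\alpha}\ \text{ for all } b>0\Big\}.$$
Let $\mathbb X$ be the $n\times p$ design matrix and $\widehat\Sigma^0=\mathbb X^\top\mathbb X/n$. The banding estimator $B_b(\widehat\Sigma^0)$ sets the entries with $|i-j|>b$ to zero.

Call $s_1\le\dots\le s_K$ *attainable* for $\Sigma$ if some $W$ with $W^\top\Sigma W=I_K$ has at most $s_k$ nonzero entries in column $k$, for each $k$.

**Theorem 1 (Cardinality constraint).** *(a) For Lebesgue almost every $\Sigma$, every attainable profile satisfies*
$$s_1+\dots+s_k\ge k(k+1)/2,\qquad k=1,\dots,K. \tag{3}$$
*The same holds almost surely for $\widehat\Sigma^0$, for any $n$ and $p$, if $\mathbb X$ has a density.*

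*(b) If (3) holds and $p\ge100K^2/\epsilon_0^4$, then the profile is attainable for every $\Sigma\in\mathcal E$.*

*In particular, if $p\ge400s^2/\epsilon_0^4$, then $N_0(\Sigma,s)=2s-1$ for almost every $\Sigma\in\mathcal E$.*

Condition (3) is the condition of Landau (1953) for tournament scores, applied to $s_k-1$. It is weaker than the sequential requirement $s_k\ge k$, and the difference is real.

**Proposition 2 (Sequential extraction).** *Let $q=0$ and $s\le p$. For almost every pair $(\Sigma_x,\Sigma_{xy})$ of positive definite matrices, problem (1) is feasible for $k\le s$ and infeasible for $k=s+1$, however ties are broken.*

**Remark 1.** Some conditioning is needed in Theorem 1(b). Take $F\in\mathbb R^{s\times p}$ with all $s\times s$ minors nonzero, so that $\|Fw\|_2^2\ge\gamma\|w\|_2^2$ for all $s$-sparse $w$ and some $\gamma>0$. Suppose $\|\Sigma-F^\top F\|_2=e<\gamma/(s+2)$. Then $s+1$ components would give $\|W^\top F^\top FW-I\|_2\le e(s+1)/(\gamma-e)<1$, although $FW$ has rank at most $s$. Thus $N_0(\Sigma,s)=s$ on an open set of covariance matrices.

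**Theorem 2 (Banded covariance).** *For almost every symmetric matrix $\Sigma$ of bandwidth $b$,*
$$N_0(\Sigma,s)\le(2s-1)\lceil p/(b+1)\rceil .$$
*This holds almost surely for $B_b(\widehat\Sigma^0)$ if $\mathbb X$ has a density and $n>b$. Conversely, with $\ell=\lceil400s^2/\epsilon_0^4\rceil$, every $\Sigma\in\mathcal E$ of bandwidth $b$ satisfies*
$$N_0(\Sigma,s)\ge(2s-1)\lfloor p/(b+\ell)\rfloor .$$

We turn to $0<q\le1$. Below, $R_0$ is a sufficiently large constant and $c_0$ is a sufficiently small one.

- **(A1)** (Distribution) The rows of $\mathbb X$ are independent $N(0,\Sigma_x)$ vectors, with $\Sigma_x\in\mathcal E$.
- **(A2)** (Dimension and sparsity) $p\ge n\geq 3$ and $R_0\le R\le c_0\,n^{1-q/2}(\log p)^{2-4/q}$.

**Theorem 3 (Sample covariance).** *Under (A1) and (A2), with probability at least $1-C\exp(-cRn^{q/2})$,*
$$N_q(\widehat\Sigma^0,R)\asymp R\,n^{q/2}.$$

The count does not depend on $p$, which may grow exponentially in a power of $n$. The obstruction also survives a tolerance. Proposition S1 shows that, at a large enough constant multiple $K$ of $Rn^{q/2}$, every sparse $W$ has $\|W^\top\widehat\Sigma^0W-I\|_{\rm F}>cK/\sqrt n$. This is the order of the chance correlations among $K$ independent variables.

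**Theorem 4 (Population covariance).** *Let $0<q\le1$, $R\ge R_0$ and $p\ge2$. Then*
$$\min_{\Sigma\in\mathcal E}N_q(\Sigma,R)\asymp\min\{p,\ Rp^{q/2}\}.$$
*If $q\ne1/(\alpha+1)$, then*
$$\min_{\Sigma\in\mathcal U}N_q(\Sigma,R)\asymp\min\{p,\ Rp^{(\alpha+1)q}\}.$$
*If $q=1/(\alpha+1)$, the last minimum lies between $c\min\{p,Rp/\log p\}$ and $p$.*

The difficulty in Theorems 3 and 4 lies in the upper bounds. A direct covering of the sparse matrices $W$ pays a logarithm for the location of each weight. We cover only the large weights directly. For the small weights we cover their effect on the Gram matrix, which has logarithm-free entropy.

**Corollary 1 (Effect of banding).** *Assume (A1) with $\Sigma_x\in\mathcal U$. Let $n\to\infty$ with $p\ge n$, $\log p=o(n)$ and $b\asymp(n/\log p)^{1/(2\alpha+2)}$. If $s^2=o(b)$ and $R_0\le t\le c_0\sqrt n/(\log p)^2$, the following hold with probability tending to one.*

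| Matrix $\Sigma$ | $N_0(\Sigma,s)$ | $N_1(\Sigma,t)$ |
|---|---|---|
| $\widehat\Sigma^0$ | $2s-1$ | $\asymp t\sqrt n$ |
| $B_b(\widehat\Sigma^0)$ | $\{1+o(1)\}(2s-1)p/b$ | $\asymp p$ |

This order of bandwidth is the one assumed by Zhang, Sun and Kong (2021).

## 4 Discussion

The limits found here bind when components are numerous or very sparse. Three components with two weights each are already extremal: they can be built jointly, but generically not through (1). The convex surrogate of Zhang, Sun and Kong (2021) does not impose uncorrelatedness and is not subject to these limits.

Several questions remain. At the single exponent $q=1/(\alpha+1)$, our bounds differ by a factor of at most $\log p$. The bounds in Theorem 2 match asymptotically only when $s^2\ll b\ll p$. For $q>0$, we have not determined how long the sequential procedure typically runs, and our upper bound for sample covariances uses Gaussianity.

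## Supplementary Materials

### S1 Proofs for the cardinality constraint

We use standard facts about semialgebraic sets (Bochnak, Coste and Roy, 1998). Projection does not increase dimension. The dimension of a set is at most that of its projection plus the largest dimension of a fiber. Hence, if $W$ has $a$ free entries, and each $W$ confines a parameter to a set of codimension greater than $a$, the parameters admitting some $W$ form a null set. There are finitely many choices of supports, so we may fix them.

We also use a selection bound. For $\Sigma\in\mathcal E$, we have $\|\Sigma\|_{\rm F}^2\le p/\epsilon_0^2$. Averaging over subsets of size $K\le p$ gives a subset $J$ with
$$\sum_{i,j\in J,\ i\ne j}\sigma_{ij}^2\le K^2/(\epsilon_0^2p). \tag{S1}$$

**Proof of Proposition 1.** On the ball $\|Z\|_{\rm F}\le0.2$, the right side of (2) has norm at most $0.1+0.04+0.04+0.004<0.2$. Its Lipschitz constant there is at most $0.4+0.2+0.04<1$. The iteration therefore converges geometrically to a fixed point.

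The argument of $\Pi$ in (2) is symmetric, and $\Pi$ keeps exactly one entry of each off-diagonal pair. So $Z+Z^\top$ cancels the off-diagonal part of that argument, which says that $(I+Z)^\top A(I+Z)$ is diagonal. It is positive definite because $A$ is positive definite and $I+Z$ is invertible. The support claim follows from the definition of $\Pi$. ∎

**Proof of Theorem 1.** (a) Suppose (3) fails at $k$, and keep the first $k$ columns. They have fewer than $k(k+1)/2$ free entries, and they have rank $k$. For a fixed such $W$, the linear map $\Sigma\mapsto W^\top\Sigma W$ is onto the symmetric $k\times k$ matrices. Thus $W^\top\Sigma W=I$ has codimension $k(k+1)/2$.

For the sample covariance, $\mathbb X\mapsto\mathbb XW$ is onto $\mathbb R^{n\times k}$. The constraint places $\mathbb XW/\sqrt n$ in the Stiefel manifold, which has the same codimension or is empty. The dimension count applies in both cases.

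(b) Give vertex $k$ capacity $s_k-1$. A collection of pairs involving $m$ vertices has at most $m(m-1)/2$ members. By (3), these vertices have at least that much total capacity. Hall's theorem therefore gives an assignment with $d_k\le s_k-1$.

By (S1), some $K$ predictors have correlation matrix $I+E$ with $\|E\|_{\rm F}^2\le K^2/(\epsilon_0^4p)\le1/100$. Apply Proposition 1 and rescale rows and columns.

Finally, a constant profile $s$ satisfies (3) exactly when $K\le2s-1$. ∎

**Proof of Proposition 2.** For $k\le s$, there are fewer than $s$ homogeneous linear constraints, so any $s$ coordinates support a feasible direction.

Suppose $w_1,\dots,w_{s+1}$ are produced, with supports contained in sets $J_k$ of size $s$. They have $s(s+1)$ free entries. The equation $W^\top\Sigma_xW=I$ imposes $(s+1)(s+2)/2$ independent conditions on $\Sigma_x$.

For $k\le s$, let $V_k$ be the space of vectors supported on $J_k$ and $\Sigma_x$-orthogonal to $w_1,\dots,w_k$. Then $\dim V_k\ge s-k$. Rotating $w_k$ toward $v\in V_k$ preserves feasibility at step $k$. Optimality thus gives $v^\top\Sigma_{xy}w_k=0$ for all $v\in V_k$.

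These linear conditions on $\Sigma_{xy}$ are independent across $k$. Indeed, suppose $\sum_j(v_jw_j^\top+w_jv_j^\top)=0$ with $v_j\in V_j$, and let $k$ be the first index with $v_k\ne0$. Multiplying by $\Sigma_xw_k$ gives $v_k=0$, a contradiction.

The total codimension is therefore at least
$$\frac{(s+1)(s+2)}2+\frac{s(s-1)}2=s(s+1)+1,$$
which exceeds the number of free entries. ∎

**Proof of Theorem 2.** Partition the indices into $\lceil p/(b+1)\rceil$ intervals of length at most $b+1$. Suppose $K$ exceeds the claimed bound. Since $W$ has $K$ independent rows, some interval $J$ contains $2s$ of them. Keep $2s$ columns whose restriction to $J$ has full rank.

Perturbations of $\Sigma$ supported on $J\times J$ preserve the bandwidth, and can change the Gram matrix of these columns arbitrarily. We thus have $s(2s+1)$ independent conditions but only $2s^2$ free entries. The exceptional set is null.

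Next consider the map $\mathbb X\mapsto B_b(\mathbb X^\top\mathbb X)$. Group its outputs by the larger of their two indices. The Jacobian is then block triangular. Its $j$th diagonal block has rows $x_{j-b}^\top,\dots,x_{j-1}^\top,2x_j^\top$, where $x_i$ is column $i$ of $\mathbb X$ and nonpositive indices are omitted. If $n>b$, these rows are independent almost everywhere. The map is then a submersion almost everywhere, so preimages of null sets are null.

For the lower bound, take $\lfloor p/(b+\ell)\rfloor$ intervals of length $\ell$, separated by gaps of length $b$. They are mutually uncorrelated, and Theorem 1(b) applies to each. ∎

### S2 Lower bounds for $q>0$

**Lemma S1.** *Let $A$ be a symmetric $K\times K$ matrix with eigenvalues in $[\epsilon_0/2,2/\epsilon_0]$, whose off-diagonal part has Frobenius norm at most $\gamma K$. At least $K/2$ columns $w$ of $A^{-1/2}$ satisfy $\|w\|_q^q\le C(1+K\gamma^q)$.*

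*Proof.* The function $x^{-1/2}$ is Lipschitz on the given interval. By the spectral theorem,
$$\|(A^{-1/2}-A_{jj}^{-1/2}I)e_j\|_2\le C\|(A-A_{jj}I)e_j\|_2 .$$
For at least half of the indices $j$, the right side is at most $C\gamma\sqrt K$. Now use subadditivity of $\|\cdot\|_q^q$ and the inequality $\|x\|_q^q\le K^{1-q/2}\|x\|_2^q$. ∎

**The class $\mathcal E$.** Take $K=\lfloor c\min\{p,Rp^{q/2}\}\rfloor$ and apply Lemma S1 to the submatrix given by (S1), with $\gamma=Cp^{-1/2}$. For small $c$ and large $R_0$, at least $K/2$ columns obey the constraint. If $K<2$, use instead $N_q\ge1$, which holds when $R_0\ge\epsilon_0^{-q/2}$. The same observation handles small $K$ for $\mathcal U$ below.

**The sample covariance.** Take $K=\lfloor cRn^{q/2}\rfloor$, which by (A2) is at most a small multiple of $n$. If $K<2$, the probability statement of Theorem 3 is vacuous for large $C$. Otherwise choose $J$ by (S1) for $\Sigma_x$. With probability at least $1-2e^{-K}$,
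$$\|(\widehat\Sigma^0-\Sigma_x)_{JJ}\|_2\le C\sqrt{K/n}$$
(Vershynin, 2018, Chapter 4). The Frobenius error is then at most $CK/\sqrt n$. Since $p\ge n$, Lemma S1 applies with $\gamma=Cn^{-1/2}$, and gives at least $K/2$ components.

**The class $\mathcal U$.** Put $\theta=(\alpha+1)q$. Let $K\le cp$, with $c$ so small that $d=\lfloor p/(2K)\rfloor$ satisfies $d\geq1$ and $C_0d^{-\alpha}\le\epsilon_0/2$. Independently for $k\le K$, choose $i_k$ uniformly from $\{2(k-1)d+1,\dots,(2k-1)d\}$. Then $|i_k-i_l|>d|k-l|$ for $k\ne l$.

Write the selected submatrix as $D^{1/2}(I-G)D^{1/2}$, where $D$ is its diagonal. The matrix $G$ is symmetric, with $\|G\|_1\le1/2$. The submatrix is whitened by
$$W=D^{-1/2}(I-G)^{-1/2}=D^{-1/2}\sum_{j\ge0}a_jG^j,\qquad 0<a_j\le1.$$

For $u>0$, define $t_u(A)=\sum_{|k-l|\ge u}|A_{kl}|$. Each pair of indices from two different intervals is selected with probability $d^{-2}$. Bandability therefore gives
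$$E\,t_u(G)\le\epsilon_0^{-1}d^{-2}\cdot Kd\cdot C_0(du)^{-\alpha}.$$
A path of $j$ steps with displacement at least $u$ has a step of length at least $u/j$. Hence $t_u(G^j)\le j2^{1-j}t_{u/j}(G)$. Summing over $j$ gives $E\,t_u(W)\le CKd^{-1-\alpha}u^{-\alpha}$.

For an integer $u\geq1$, at most $2Ku$ entries have $u\le|k-l|<2u$. By Hölder's and Jensen's inequalities,
$$E\sum_{u\le|k-l|<2u}|W_{kl}|^q\le(2Ku)^{1-q}\{E\,t_u(W)\}^q\le CKd^{-\theta}u^{1-\theta}.$$
The diagonal entries of $W$ are bounded. Summing over dyadic $u<K$, and using $d\ge p/(4K)$, we obtain
$$E\,\frac1K\sum_k\|w_k\|_q^q\le
\begin{cases}C(1+Kp^{-\theta}),&\theta<1,\\ C(1+Kp^{-1}\log p),&\theta=1,\\ C,&\theta>1.\end{cases}$$
Choose a realization no worse than the mean, and keep the better half of its columns. Taking $K$ to be a small multiple of the order claimed in Theorem 4 proves the lower bounds there. ∎

### S3 The obstruction for $q>0$

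The next lemma uses Maurey's empirical method (see Carl, 1985). Its bound does not involve $p$.

**Lemma S2.** *Let $A\in\mathbb R^{K\times p}$ satisfy $\|A\|_2\le1$, and let $h>0$. The set $\{Ax:\|x\|_q^q\le Kh^q\}$ is covered by $e^{CK}$ Euclidean balls of radius $2h\sqrt K$.*

*Proof.* Discard zero columns of $A$. Write the others as $r_iv_i$, with $\|v_i\|_2=1$. Then $r_i\le1$ and $\sum_ir_i^2\le K$.

Given $x$, round each $y_i=r_ix_i/h$ independently to an adjacent integer $z_i$ with mean $y_i$. Then $\operatorname{Var}(z_i)\le\min(|y_i|,1)\le|x_i/h|^q$. Also $E|z_i|=|y_i|$, so $E|z_i|^q\le|y_i|^q$. Consequently,
$$E\Big\|Ax-h\sum_iz_iv_i\Big\|_2^2\le h^2K,\qquad E\sum_i|z_i/r_i|^q\le K.$$
By Markov's inequality, some realization is within a factor three of both bounds.

The number of integer vectors with $\sum_i|z_i/r_i|^q\le3K$ is at most
$$e^{3K}\prod_i\Big(1+2\sum_{j\ge1}e^{-(j/r_i)^q}\Big)\le\exp\Big(3K+C\sum_ir_i^2\Big)\le e^{CK}.$$
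Here we used $e^{-x^q}\le Cx^{-2}$. ∎

**Lemma S3.** *Let $Z_1,Z_2$ be independent $n\times k$ standard Gaussian matrices, with $k$ even and $k\le n/4$. For every fixed $\Gamma$ and $r>0$,*
$$P\big(\|Z_1^\top Z_2/n-\Gamma\|_*\le r\big)\le\big(Cr\sqrt n\,k^{-3/2}\big)^{k^2}.$$

*Proof.* Put $S_1=Z_1^\top Z_1/n$. Given $Z_1$, the density of $Z_1^\top Z_2/n$ is at most $n^{k^2/2}(\det S_1)^{-k/2}$. The determinant of $nS_1$ is a product of independent $\chi^2_\nu$ variables, with $n-k<\nu\le n$. Since
$$E(\chi^2_\nu)^{-k/2}=\prod_{j=1}^{k/2}(\nu-2j)^{-1}\le(n/2)^{-k/2},$$
the unconditional density is at most $(2n)^{k^2/2}$.

Urysohn's inequality bounds the volume radius of a convex body by the spherical mean of its support function (Pisier, 1989, Chapter 1). For the nuclear unit ball, this mean is $E\|G\|_2/E\|G\|_{\rm F}\le Ck^{-1/2}$, where $G$ is a $k\times k$ standard Gaussian matrix. The Euclidean unit ball in dimension $k^2$ has volume at most $(C/k)^{k^2}$. So the nuclear unit ball has volume at most $(Ck^{-3/2})^{k^2}$, and the claim follows. ∎

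We now play a covering bound against this small-ball estimate, in the manner of Gluskin (1981).

**Proposition S1.** *Assume (A1), and let $0<q\le1$. There are constants $\delta,c_1,C_1>0$ with the following property. Let $R\ge1$, $K\le p$ and $L=\log(ep/K)$, and suppose*
$$K\ge C_1Rn^{q/2},\qquad KL^{4/q-2}\le c_1n.$$
*With probability at least $1-3e^{-K}$, no $W\in\mathbb R^{p\times K}$ satisfies*
$$\max_k\|w_k\|_q^q\le R\quad\text{and}\quad\|W^\top\widehat\Sigma^0W-I\|_{\rm F}\le\delta K/\sqrt n. \tag{S2}$$

*Proof.* Write $\Sigma=\Sigma_x$. In this proof, $C$ does not depend on $\delta,c_1\in(0,1)$, which will be chosen small. Set $C_1=\max(40,\delta^{-q})$ and
$$h=\delta/\sqrt n,\qquad\tau=hL^{1/q},\qquad\rho=\tau\sqrt{K/L},\qquad\varepsilon=hK^{3/2}.$$
The hypotheses imply
$$R\le Kh^q=\tau^qK/L,\qquad K\le c_1n,\qquad\rho\le\delta,\qquad\rho^2K\le\varepsilon. \tag{S3}$$

*Step 1: Large and small weights.* Round each entry of $W$ toward zero to a multiple of $\tau$. This gives $W=H+T$. Each column of $H/\tau$ is an integer vector $z$ with $\|z\|_q^q\le K/L$. The number of such vectors is at most
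$$e^K\Big(1+2\sum_{j\ge1}e^{-Lj^q}\Big)^p\le\exp(K+Cpe^{-L})\le e^{CK}.$$
Thus $H$ belongs to a deterministic family $\mathcal H$ of size at most $e^{CK^2}$.

Each column of $T$ belongs to
$$\mathcal T=\{x:\|x\|_\infty\le\tau,\ \|x\|_q^q\le Kh^q\}.$$
On $\mathcal T$ we have $\|x\|_2\le\rho$ and $\|x\|_1\le\tau K/L$. Let $g$ be any centered Gaussian vector with coordinate variances at most $1/\epsilon_0$. With $u=2\sqrt{L/\epsilon_0}$,
$$E\sup_{x\in\mathcal T}g^\top x\le\frac{u\tau K}L+\tau\sum_iE(|g_i|-u)_+\le\frac{u\tau K}L+C\tau pe^{-2L}\le C\rho\sqrt K. \tag{S4}$$

*Step 2: Uniform bounds.* Chevet's inequality (Vershynin, 2018, Section 8.7) and (S4) give
$$E\sup_{x\in\mathcal T}\|\mathbb Xx\|_2\le C\sqrt n\,\rho+C\rho\sqrt K.$$
By Gaussian concentration, with probability at least $1-e^{-n}$,
$$\sup_{x\in\mathcal T}\|\mathbb Xx\|_2\le C\rho\sqrt n. \tag{S5}$$

For each $H\in\mathcal H$, fix a factorization $H=QF$, where $Q\in\mathbb R^{p\times K}$ satisfies $Q^\top\Sigma Q=I$. The matrix $Z=\mathbb XQ$ is standard Gaussian. Put
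$$S=Z^\top Z/n,\qquad\Delta=S^{1/2}-I,\qquad\Theta=ZS^{-1/2}/\sqrt n.$$
We can write $\mathbb X=ZQ^\top\Sigma+\mathbb X^\perp$, with $\mathbb X^\perp$ independent of $Z$. Since $\Theta$ has orthonormal columns, $\Xi=\Theta^\top\mathbb X^\perp$ has $K$ independent centered Gaussian rows, with covariance at most $\Sigma$.

We claim that, with probability at least $1-e^{-K^2}$, every $H\in\mathcal H$ satisfies
$$\|\Delta\|_{\rm F}\le CK/\sqrt n,\qquad\sup_{T\in\mathcal T^K}\|\Xi T\|_*\le C\rho K^{3/2}. \tag{S6}$$

For the first bound, $\|\Delta\|_{\rm F}$ is the Frobenius distance from $Z/\sqrt n$ to the Stiefel manifold. It is therefore an $n^{-1/2}$-Lipschitz function of $Z$. Its mean is at most $E\|S-I\|_{\rm F}\le\sqrt{K(K+1)/n}$. Gaussian concentration at a deviation $CK/\sqrt n$ absorbs the union bound over $\mathcal H$.

For the second bound, fix $V\in\mathbb R^{K\times K}$ with $\|V\|_2\le1$. Applying (S4) to each column gives $E\sup_T\operatorname{tr}(V\Xi T)\le C\rho K^{3/2}$. Each variable $\operatorname{tr}(V\Xi T)$ has variance at most $\rho^2K/\epsilon_0$. Gaussian concentration at a deviation $C\rho K^{3/2}$ absorbs a union bound over $\mathcal H$ and over a $1/2$-net of the spectral unit ball, of size at most $5^{K^2}$. The nuclear norm is at most twice the maximum over this net, which proves (S6).

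In Steps 3 and 4, assume (S5) and (S6), and suppose that $W=H+T$ satisfies (S2).

*Step 3: The large weights are nondegenerate.* By (S2), the singular values of $\mathbb XW/\sqrt n$ are within Euclidean distance $\delta\sqrt K$ of $(1,\dots,1)$. By (S5) and Mirsky's inequality, those of $\mathbb XH/\sqrt n=\Theta S^{1/2}F$ are within $C\delta\sqrt K$. By (S6), the eigenvalues of $S^{1/2}$ are within $C\sqrt{c_1K}$.

For small $\delta$ and $c_1$, each of $S^{1/2}F$ and $S^{1/2}$ thus has at most $K/8$ singular values outside $[1/2,2]$. Hence $\|x\|_2/4\le\|Fx\|_2\le4\|x\|_2$ on a subspace of codimension at most $K/4$. It follows that $F$ has at least $K/2$ singular values in $[1/4,4]$. Call $H$ *regular* if it has this deterministic property.

Fix an even $k\in[K/5,K/4]$. For each regular $H$, the singular value decomposition of $F$ supplies a fixed $O\in\mathbb R^{K\times2k}$ such that $\|O\|_2\le4$ and $U=FO$ has orthonormal columns.

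*Step 4: Reduction to a finite list.* Put $M=Q^\top\Sigma T$ and $P=\Theta^\top\mathbb XT/\sqrt n$. Then
$$Q^\top\widehat\Sigma^0T=S^{1/2}P,\qquad P=S^{1/2}M+\Xi T/\sqrt n.$$
Therefore
$$Q^\top\widehat\Sigma^0T-M=\Delta P+\Delta M+\Xi T/\sqrt n.$$
Both $\|P\|_{\rm F}$ and $\|M\|_{\rm F}$ are at most $C\rho\sqrt K$, by (S5) and $\|Q^\top\Sigma\|_2\le\epsilon_0^{-1/2}$ respectively. Using $\|AB\|_*\le\|A\|_{\rm F}\|B\|_{\rm F}$ with (S3), (S5) and (S6), we obtain
$$\|Q^\top\widehat\Sigma^0T-M\|_*\le C\rho K^{3/2}/\sqrt n\le C\varepsilon,\qquad\|T^\top\widehat\Sigma^0T\|_*\le C\rho^2K\le C\varepsilon.$$

Apply Lemma S2 to $\sqrt{\epsilon_0}\,Q^\top\Sigma$, one column of $T$ at a time. It gives a deterministic family $\mathcal M_H$, of size at most $e^{CK^2}$, that contains some $M'$ with $\|M-M'\|_{\rm F}\le ChK$. Thus $\|M-M'\|_*\le C\varepsilon$.

By (S2), $\|W^\top\widehat\Sigma^0W-I\|_*\le\varepsilon$. Expand $O^\top W^\top\widehat\Sigma^0WO$, using $HO=QU$. The preceding bounds yield
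$$\big\|U^\top SU-\big(O^\top O-U^\top M'O-O^\top M'^\top U\big)\big\|_*\le C\varepsilon. \tag{S7}$$

*Step 5: Union bound.* Fix a regular $H$ and some $M'\in\mathcal M_H$. The matrix in parentheses in (S7) is then deterministic, while $ZU=(Z_1,Z_2)$ is an $n\times2k$ standard Gaussian matrix. Passing to the off-diagonal block does not increase the nuclear norm. By Lemma S3, (S7) has probability at most $(C\delta)^{k^2}$.

There are at most $e^{CK^2}$ pairs $(H,M')$, and $k\ge K/5$. For sufficiently small $\delta$, the union of these events has probability at most $e^{-K^2}$. The total failure probability is at most $e^{-n}+2e^{-K^2}\le3e^{-K}$. ∎

### S4 Completion of the proofs

**Proof of Theorem 3.** The lower bound is in Section S2. For the upper bound, take $K=\lceil C_1Rn^{q/2}\rceil$. For small $c_0$, (A2) gives $K\le p$ and $KL^{4/q-2}\le c_1n$. Proposition S1 then gives $N_q(\widehat\Sigma^0,R)<K$ with the required probability. ∎

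**Proof of Theorem 4.** The lower bounds are in Section S2, and $N_q\le p$ always holds. For the remaining upper bounds, we use a sample covariance matrix as the population covariance. Take a standard Gaussian sample of size
$$n=\lceil C_2p\rceil\ \text{ for }\mathcal E,\qquad n=\lceil C_2p^{2\alpha+2}\rceil\ \text{ for }\mathcal U,$$
where $C_2$ is a large constant.

With probability at least $3/4$, we have $\|\widehat\Sigma^0-I\|_2\le C\sqrt{p/n}$, and hence $\widehat\Sigma^0\in\mathcal E$. In the second case, also
$$\|\widehat\Sigma^0-I\|_1\le Cp/\sqrt n\le C_0p^{-\alpha}.$$
The bandability condition is nontrivial only for $b<p$, so $\widehat\Sigma^0\in\mathcal U$.

Let $K=\lceil C_1Rn^{q/2}\rceil$. If $K>p$, the bound $N_q\le p$ suffices. Otherwise,
$$K\{\log(ep/K)\}^{4/q-2}\le Cp\le c_1n,$$
and Proposition S1 gives $N_q(\widehat\Sigma^0,R)<K$ with probability at least $3/4$. Some realization has both properties. Substituting the two values of $n$ proves the theorem. ∎

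**Proof of Corollary 1.** For $\widehat\Sigma^0$, Theorem 1(a) gives $N_0\le2s-1$. Choose $J$ by (S1), with $K=2s-1$. Since $s^2=o(n)$ and $p\ge n$, the off-diagonal Frobenius norm of $(\Sigma_x)_{JJ}$ is $o(1)$. Moreover,
$$E\|(\widehat\Sigma^0-\Sigma_x)_{JJ}\|_{\rm F}^2\le Cs^2/n=o(1).$$
With probability tending to one, Proposition 1 applies to the sample correlation matrix on $J$, so $N_0=2s-1$. The value of $N_1$ is given by Theorem 3.

With probability tending to one, all entries of $\widehat\Sigma^0-\Sigma_x$ are at most $C\sqrt{\log p/n}\le Cb^{-\alpha-1}$ in absolute value. On this event,
$$\|B_b(\widehat\Sigma^0)-\Sigma_x\|_2\le\|B_b(\widehat\Sigma^0)-\Sigma_x\|_1\le Cb^{-\alpha}\to0.$$
The banding estimator vanishes beyond distance $b$. It therefore belongs to a bandable class with exponent $\alpha$, eigenvalue bound $\epsilon_0/2$, and a fixed larger constant in place of $C_0$. Theorem 2 gives the value of $N_0$, since $s^2=o(b)$ and $b=o(n)=o(p)$. Theorem 4 with $q=1$ gives the value of $N_1$. ∎
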